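# The price of dominance in simultaneous estimation of normal precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $k$ precision matrices, under the sum of squared Frobenius errors, from independent Wishart matrices of orders $p_i$ with $n_i\ge 2p_i+7$ degrees of freedom. Tsukuma and Kubokawa (2006) gave a superharmonic condition for dominance over the unbiased estimator. We show that the estimators satisfying its weak form make up an almost complete class. Given any estimator, one of them dominates the unbiased estimator and, at every parameter value, exceeds the risk of the given estimator by at most an absolute constant times the squared largest eigenvalue of the precision matrices. For equal orders $p$ and equal degrees of freedom $n\ge 2p+7$, we determine the smallest possible multiplier, called the price of dominance, up to absolute constants. Its order is the same whether all dominating estimators or only the superharmonic ones are allowed. It is negligible relative to the maximal normalized risk of the unbiased estimator if and only if $kp^2/(\log n)^2\to\infty$. The upper bound is an existence result based on an obstacle problem, and the lower bound uses a random discrete prior.

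*Key words and phrases:* Complete class, decision theory, Hardy inequality, obstacle problem, restricted Bayes estimation, superharmonic function, Wishart distribution.

## 1 Introduction

Research on the estimation of normal precision matrices has followed two lines. The first seeks estimators that improve on the unbiased estimator at every parameter value; see Efron and Morris (1976), Haff (1979), Tsukuma and Konno (2006) and Chételat and Wells (2016). The second seeks large gains from structure, such as sparsity (Cai, Liu and Zhou, 2016), similarity between populations (Danaher, Wang and Witten, 2014) or a regular spectrum (Ledoit and Wolf, 2012; Ding, Li and Yang, 2024). Guarantees of the second kind are typically asymptotic or confined to a submodel. This paper determines how much of the performance of an arbitrary estimator must be given up to secure a guarantee of the first kind.

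Let $S=(S_1,\dots,S_k)$ have independent components

$$S_i\sim\mathcal W_{p_i}(\Sigma_i,n_i),\qquad i=1,\dots,k,$$

where the $n_i>p_i+3$ are integers. Put $\Lambda_i=\Sigma_i^{-1}$ and $\Lambda=(\Lambda_1,\dots,\Lambda_k)$. For $k$-tuples of symmetric matrices, write $A\circ B=\sum_i\operatorname{tr}A_iB_i$ and $\|A\|^2=A\circ A$, and let $\|A\|_{op}$ be the largest operator norm of the components. The risk of an estimator $\delta$ is

$$R(\delta,\Lambda)=E_\Lambda\|\delta-\Lambda\|^2 .$$

The unbiased estimator has components $\delta_i^{UB}=\nu_iS_i^{-1}$, where $\nu_i=n_i-p_i-1$. By the moment formulas of Haff (1979),

$$R(\delta^{UB},\Lambda)=\sum_{i=1}^k\frac{\nu_i(\operatorname{tr}\Lambda_i)^2+(\nu_i+2)\operatorname{tr}\Lambda_i^2}{(\nu_i+1)(\nu_i-2)}.\tag{1.1}$$

Following an idea of Stein (1981), Tsukuma and Kubokawa (2006) considered

$$\delta^f=\delta^{UB}-4\nabla\log f(S)\tag{1.2}$$

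and showed that it dominates $\delta^{UB}$ when $f>0$ and $\Delta f<0$. Here $\nabla$ and $\Delta$ are the gradient and the Laplacian for the inner product $\circ$, which those authors denote by $\mathcal D$ and $\mathcal D\circ\mathcal D$. We call (1.2) a *superharmonic estimator* if $\Delta f\le0$ holds in the weak sense of Section 2.

This condition looks restrictive, since it requires the correction to be a gradient and the unbiased estimate of the risk difference to be nonpositive everywhere. Our first main result shows that it loses very little. If $n_i\ge2p_i+7$ for all $i$, then for every estimator $\delta$ there is a superharmonic estimator $\tilde\delta$ such that

$$R(\tilde\delta,\Lambda)\le\min\bigl\{R(\delta^{UB},\Lambda),\ R(\delta,\Lambda)+t\|\Lambda\|_{op}^2\bigr\}\quad\text{for all }\Lambda,\tag{1.3}$$

where $t$ is an absolute constant. Nothing is assumed about $\delta$; in particular, it need not dominate $\delta^{UB}$.

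Our second main result gives the order of the best $t$ when $p_i=p$ and $n_i=n\ge2p+7$ for all $i$. Define the *price of dominance* $\mathcal P(k,p,n)$ as the infimum of those $t\ge0$ for which every $\delta$ admits some estimator $\tilde\delta$ satisfying (1.3). Define $\mathcal P_{SH}(k,p,n)$ in the same way with $\tilde\delta$ required to be superharmonic. We prove that both are bounded above and below by absolute constant multiples of

$$\kappa(k,p,n)=\begin{cases}\min\Bigl\{\dfrac{kp^2}{n},\ \dfrac{p\sqrt k}{n}\log\Bigl(1+\dfrac{n}{p^2\sqrt k}\Bigr)\Bigr\},& n\ge p^2\sqrt k,\\[2mm] k^{1/4}n^{-1/2},&\sqrt k\le n<p^2\sqrt k,\\[1mm] 1,& n<\sqrt k.\end{cases}\tag{1.4}$$

For comparison, the risk of $\delta^{UB}$ at the identity matrices is of order $kp^2/n$. Thus, for one matrix with $p$ proportional to $n$, that risk is of order $n$ while the price is of order $n^{-1/2}$.

Doing well under a prior subject to a bound on the risk is the restricted Bayes problem of Hodges and Lehmann (1952). For a normal mean, Berger (1982) and Chen (1988) studied it for conjugate priors. George (1986) and Bhagwat, Strawderman and George (2026) constructed minimax estimators that shrink toward several targets. Those results concern specified priors or targets, whereas (1.3) holds for every competitor at every parameter value.

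Section 2 derives a general risk bound. It combines the connection between Bayes risks and Dirichlet integrals due to Brown (1971) with the classical obstacle problem (Kinderlehrer and Stampacchia, 1980). Section 3 proves (1.3), and Section 4 establishes the order (1.4). Section 5 treats structured parameter spaces and dominance over a shrunken multiple of $S^{-1}$.

Finally, we note that the estimator in (1.3) is obtained by a compactness argument. We do not give a closed form or an efficient algorithm for it, and we do not optimize the constants. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Condition of dominance and a general risk bound

Let $\Omega$ be the open convex cone of $k$-tuples of positive definite matrices. Integrals with no indicated measure are Lebesgue integrals over $\Omega$. The space $H^1_{loc}$ consists of the functions that are locally square integrable together with their weak gradients. In this section we need only $n_i>p_i+3$, which gives $E_\Lambda\|S^{-1}\|^r<\infty$ for some $r>2$.

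To cover two baseline estimators at once, fix $\gamma\in\{0,1/2\}$ and put

$$w(S)=\prod_i|S_i|^{2\gamma},\qquad \delta^{(\gamma)}=\delta^{UB}-4\gamma S^{-1}.$$

The case $\gamma=1/2$ is used only in Subsection 5.2. Let $\varphi_\Lambda$ be the density of $S$, and define

$$e_\Lambda=\nabla\log(\varphi_\Lambda/w)=\tfrac12(\delta^{(\gamma)}-\Lambda),\qquad z_\Lambda=\operatorname{div}(\varphi_\Lambda e_\Lambda)/\varphi_\Lambda .$$

Since $\operatorname{div}S_i^{-1}=-\{(\operatorname{tr}S_i^{-1})^2+\operatorname{tr}S_i^{-2}\}/2$, we have

$$4z_\Lambda=\sum_i\Bigl[\operatorname{tr}(\delta_i^{(\gamma)}-\Lambda_i)(\delta_i^{UB}-\Lambda_i)-(\nu_i-4\gamma)\{(\operatorname{tr}S_i^{-1})^2+\operatorname{tr}S_i^{-2}\}\Bigr].\tag{2.1}$$

For $\gamma=0$, this is the loss of $\delta^{UB}$ minus the unbiased estimate of its risk.

Boundary terms are handled by cutoff functions. The function $T(S)=\sum_i\operatorname{tr}(S_i+S_i^{-1})$ has compact sublevel sets and satisfies $\|\nabla\log T\|\le\|S^{-1}\|$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$, and put $\chi_j=\chi(j^{-1}\log T)$. Then

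$$\chi_j\in C_c^\infty(\Omega),\qquad\chi_j\to1,\qquad\|\nabla\chi_j\|\le C\|S^{-1}\|/j.\tag{2.2}$$

Integrating by parts against $\chi_j\varphi_\Lambda e_\Lambda$ and letting $j\to\infty$ gives a form of the Wishart identity,

$$E_\Lambda[e_\Lambda\circ\nabla h]=-E_\Lambda[z_\Lambda h].\tag{2.3}$$

It holds whenever $h\in H^1_{loc}$ and both $\|\nabla h\|^2$ and $|h|(1+\|S^{-1}\|^2)$ have finite expectations. In particular, $E_\Lambda z_\Lambda=0$.

Let $\mathcal G_\gamma$ be the set of fields $g=\nabla\log f$, with $\log f\in H^1_{loc}$, such that

$$\int(\|g\|^2\zeta-g\circ\nabla\zeta)\,w\le0\quad\text{for all nonnegative }\zeta\in C_c^\infty(\Omega).\tag{2.4}$$

For smooth $f$ this says $\operatorname{div}(w\nabla f)\le0$, which is $\Delta f\le0$ when $\gamma=0$. The superharmonic estimators are, by definition, the estimators $\delta^{UB}-4g$ with $g\in\mathcal G_0$. The dominance result of Tsukuma and Kubokawa extends to the weak setting as follows.

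**Lemma 2.1** *If $g\in\mathcal G_\gamma$, then for all $\Lambda$,*

$$E_\Lambda\|g\|^2\le E_\Lambda\|e_\Lambda\|^2\qquad\text{and}\qquad R(\delta^{(\gamma)}-4g,\Lambda)\le R(\delta^{(\gamma)},\Lambda).$$

**Proof.** Taking $\zeta=\chi_j^2\varphi_\Lambda/w$ in (2.4) gives

$$E_\Lambda\|\chi_jg\|^2\le E_\Lambda[\chi_jg\circ(\chi_je_\Lambda+2\nabla\chi_j)].$$

The first assertion follows from the Cauchy–Schwarz inequality, (2.2) and Fatou's lemma. We may then let $j\to\infty$ to obtain $E_\Lambda[\|g\|^2-g\circ e_\Lambda]\le0$. The risk difference is sixteen times this expectation. ■

The next theorem shows that one strict solution of the differential inequality yields enough weak solutions to imitate every estimator.

**Theorem 2.1** *Let $V$ be a continuous function on $\Omega$ with $\inf_S\|S\|^2V(S)>0$. Suppose that a smooth function $f_*>0$ satisfies*

$$\operatorname{div}(w\nabla f_*)\le-Vwf_*.\tag{2.5}$$

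*Put $z_\Lambda^+=\max(z_\Lambda,0)$ and*

$$\varepsilon(\Lambda)=\frac{16}{3}E_\Lambda\bigl[z_\Lambda^+\log(1+z_\Lambda^+/V)\bigr].$$

*Then for every estimator $\delta$ there is $g\in\mathcal G_\gamma$ such that*

$$R(\delta^{(\gamma)}-4g,\Lambda)\le\min\{R(\delta^{(\gamma)},\Lambda),\ R(\delta,\Lambda)+\varepsilon(\Lambda)\}\quad\text{for all }\Lambda.$$

**Proof.** We first prove the bound on average over a finitely supported prior, and then remove the prior.

*Step 1: A Hilbert space.* Put $\mathcal E(v_1,v_2)=\int w\,\nabla v_1\circ\nabla v_2$ and $\mathcal E(v)=\mathcal E(v,v)$. For $v\in C_c^\infty(\Omega)$,

$$\|\nabla v\|^2-\nabla(v^2/f_*)\circ\nabla f_*=\|\nabla v-v\nabla\log f_*\|^2\ge0 .$$

Hence (2.5) gives, in the standard way, the Hardy inequality

$$\int wVv^2\le\mathcal E(v).\tag{2.6}$$

The completion $\mathcal H$ of $C_c^\infty(\Omega)$ under $\mathcal E^{1/2}$ is therefore a Hilbert space continuously embedded in $H^1_{loc}$, and (2.6) holds on $\mathcal H$. By approximation with $\chi_jv$, the space $\mathcal H$ contains every $v\in H^1_{loc}$ such that

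$$\mathcal E(v)+\int wv^2\|S^{-1}\|^2<\infty.\tag{2.7}$$

*Step 2: The obstacle problem.* Let $\pi$ be a finitely supported probability measure. Put $m=\int\varphi_\Lambda\,d\pi$, $u=(m/w)^{1/2}$ and $g_\pi=\nabla\log u$. Since $2mg_\pi=\int\varphi_\Lambda e_\Lambda\,d\pi$, the Bayes estimator is $\delta^\pi=\delta^{(\gamma)}-4g_\pi$. The function $u$ satisfies (2.7).

Let $f$ be the element of least norm in the closed convex set $\mathcal K=\{v\in\mathcal H:v\ge u\}$. Then

$$\mathcal E(f,v-f)\ge0\quad\text{for all }v\in\mathcal K.\tag{2.8}$$

Since $f\ge u$ is locally bounded away from zero, $\log f\in H^1_{loc}$. Put $g=\nabla\log f$. The choice $v=f+\zeta/f$ in (2.8) is exactly (2.4), so $g\in\mathcal G_\gamma$.

*Step 3: The excess Bayes risk.* Put $h=\log(f/u)\ge0$, $D=\mathcal E(u)-\mathcal E(f)$, and

$$I_1=\int m\|\nabla h\|^2,\qquad I_2=\int mV(e^h-1)^2 .$$

The Bayes risk of $\delta^{(\gamma)}-4g$ exceeds that of $\delta^\pi$ by $16I_1$.

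The function $u^2/f$ satisfies (2.7), because $u^2/f\le u$ and $\|\nabla(u^2/f)\|\le2\|\nabla u\|+\|\nabla f\|$. Also $(f+u^2/f)/2\ge u$. Taking this average as $v$ in (2.8), we get

$$\mathcal E(f)\le\mathcal E(f,u^2/f)=\int m(2g_\pi\circ g-\|g\|^2)=\mathcal E(u)-I_1 .$$

Thus $I_1\le D$. Taking $v=u$ gives $\mathcal E(f-u)\le D$, and hence $I_2\le D$ by (2.6). Finally, $f\ge u$ implies

$$\mathcal E(f)\ge\int m\|g\|^2=\mathcal E(u)+2\int m\,g_\pi\circ\nabla h+I_1 .$$

These three inequalities yield

$$3I_1+I_2\le2(D+I_1)\le-2\int E_\Lambda[e_\Lambda\circ\nabla h]\,d\pi.\tag{2.9}$$

For $y>0$, the Cauchy–Schwarz inequality gives $e^{2h}\le(1+y/V)\{1+V(e^h-1)^2/y\}$. Therefore

$$2yh\le y\log(1+y/V)+V(e^h-1)^2\qquad(y\ge0).\tag{2.10}$$

Apply this first with $y=1+\|S^{-1}\|^2$. The lower bound on $V$ and the finiteness of $I_2$ show that $E_\Lambda[yh]<\infty$ for every $\Lambda$ in the support of $\pi$. Hence (2.3) applies, and the right side of (2.9) equals $2\int E_\Lambda[z_\Lambda h]\,d\pi$. Applying (2.10) again with $y=z_\Lambda^+$ and cancelling $I_2$, we obtain $16I_1\le\int\varepsilon\,d\pi$. Consequently,

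$$\int R(\delta^{(\gamma)}-4g,\Lambda)\,d\pi\le\int\{R(\delta,\Lambda)+\varepsilon(\Lambda)\}\,d\pi.\tag{2.11}$$

*Step 4: Removal of the prior.* Fix a parameter $\Lambda_0$, and regard $\mathcal G_\gamma$ as a subset of $L^2(\varphi_{\Lambda_0})$. It is convex by (2.4) and bounded by Lemma 2.1. It is closed, since local $L^2$ convergence preserves (2.4) and, by the local Poincaré inequality, the property of being a gradient. Thus $\mathcal G_\gamma$ is weakly compact. Each map $g\mapsto R(\delta^{(\gamma)}-4g,\Lambda)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous.

Take finitely many parameter values at which $R(\delta,\cdot)+\varepsilon$ is finite. Consider the vectors that are coordinatewise at least the risk vector of some $\delta^{(\gamma)}-4g$, $g\in\mathcal G_\gamma$, at those values. They form a closed convex set that is stable under increasing the coordinates. If this set did not contain the vector of values of $R(\delta,\cdot)+\varepsilon$, strict separation would give a probability vector $\pi$ for which no $g\in\mathcal G_\gamma$ satisfies (2.11). This contradicts Step 3. Hence the weakly closed sets

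$$\{g\in\mathcal G_\gamma:R(\delta^{(\gamma)}-4g,\Lambda)\le R(\delta,\Lambda)+\varepsilon(\Lambda)\}$$

have the finite intersection property, and so have a common element. Lemma 2.1 completes the proof. ■

**Remark 2.1** The dominance can be made strict at every $\Lambda$. If $g=0$, replace it by the nonzero field $\nabla\log f_*\in\mathcal G_\gamma$, which does not increase the risk. Then replace $g$ by $(1-\alpha)g\in\mathcal G_\gamma$ with $0<\alpha<1$. By strict convexity of the loss, the new risk is everywhere below that of $\delta^{(\gamma)}$. It exceeds the old risk by at most $\alpha R(\delta^{(\gamma)},\Lambda)$, which is at most an arbitrarily small multiple of $\|\Lambda\|^2$ when $\alpha$ is small. ■

## 3 Superharmonic estimators matching an arbitrary estimator

### 3.1 A dimension-free bound

Let $\lambda_{i1}\ge\dots\ge\lambda_{ip_i}$ be the eigenvalues of $\Lambda_i$, and define

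$$\sigma=\Bigl\{\sum_{i=1}^k\frac{(\operatorname{tr}\Lambda_i^2)^2}{n_i^2}\Bigr\}^{1/2},\qquad\eta=\sum_{i=1}^k\frac1{n_i^2}\sum_{a=1}^{p_i}a^2\lambda_{ia}^2 .$$

The proofs for this subsection are given in Subsection 3.2.

**Theorem 3.1** *Assume that $n_i\ge2p_i+7$ for all $i$. For every estimator $\delta$ there is a superharmonic estimator $\delta^f$ such that, for all $\Lambda$, we have $R(\delta^f,\Lambda)<R(\delta^{UB},\Lambda)$ and*

$$R(\delta^f,\Lambda)\le R(\delta,\Lambda)+C\sigma\log(1+\sigma/\eta)\le R(\delta,\Lambda)+2C\|\Lambda\|_{op}^2.\tag{3.1}$$

The quantity $\sigma$ bounds the fluctuations of $z_\Lambda$, while $\eta$ is a lower bound for the order of the function $V$ in the next proposition. The factor $a^2$ in $\eta$ is what produces the sharp dependence on $p$ in Section 4.

**Proposition 3.1** *Let $l_{i1}\le\dots\le l_{ip_i}$ be the eigenvalues of $S_i$. The functions*

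$$f_*(S)=\prod_i\prod_{a,b}(l_{ia}+l_{ib})^{1/8},\qquad V(S)=\frac1{16}\sum_i\sum_a\Bigl(\sum_b\frac1{l_{ia}+l_{ib}}\Bigr)^2$$

*satisfy the assumptions of Theorem 2.1 with $\gamma=0$.*

The estimator generated by $f_*$ is the shrinkage estimator with components $\delta_i^{UB}-\sum_b(S_i+l_{ib}I)^{-1}$.

### 3.2 Proofs

**Proof of Proposition 3.1.** Consider one component and omit the index $i$. The function

$$F=\sum_{a,b}\log(l_a+l_b)=\log|S\otimes I+I\otimes S|$$

is smooth. Put $\tau_a=\sum_b(l_a+l_b)^{-1}$. Then $\partial F/\partial l_a=2\tau_a$, so $\|\nabla F\|^2=4\sum_a\tau_a^2$. At distinct eigenvalues, the formula for the Laplacian of a spectral function gives

$$\Delta F=2\sum_a\frac{\partial\tau_a}{\partial l_a}+2\sum_{a<b}\frac{\tau_a-\tau_b}{l_a-l_b}.$$

The first term equals $-2\sum_{a,b}(l_a+l_b)^{-2}-\frac12\sum_al_a^{-2}$. The second equals

$$-\sum_j\sum_{a\ne b}\frac1{(l_a+l_j)(l_b+l_j)}=-\sum_j\tau_j^2+\sum_{a,j}(l_a+l_j)^{-2}.$$

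Thus $\Delta F\le-\sum_a\tau_a^2$, and by continuity this holds everywhere. It follows that

$$\frac{\Delta e^{F/8}}{e^{F/8}}=\frac{\Delta F}8+\frac{\|\nabla F\|^2}{64}\le-\frac1{16}\sum_a\tau_a^2 .$$

Summing over the components proves (2.5). Since $\tau_a\ge a/(2l_a)$, we also have

$$V\ge\frac1{64}\sum_{i,a}\frac{a^2}{l_{ia}^2}\ge\frac1{64\|S\|^2},\tag{3.2}$$

which is the required lower bound. ■

Write $[Z]_r=(E|Z|^r)^{1/r}$, using the Frobenius norm when $Z$ is a matrix. Let $X$ be a $p\times n$ standard Gaussian matrix with $n\ge2p$, and put

$$W=XX^t,\qquad\omega=n\|W^{-1}\|_{op},\qquad B=(n-p-1)W^{-1}-I.$$

We use three standard facts, in which $C_r$ depends only on $r\ge1$.

(a) $[\|W\|_{op}]_r\le C_rn$ (Davidson and Szarek, 2001).

(b) $P(\omega\ge x)\le(4e^2/x)^{(n-p+1)/2}$ for $x>0$. This follows from Proposition A.3 of Halko, Martinsson and Tropp (2011) for $p\ge2$, and from the chi-squared Chernoff bound for $p=1$. Hence $[\omega]_r\le C_r$ whenever $n-p+1>2r$.

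(c) If $F$ is weakly differentiable and $[\nabla F(X)]_r<\infty$, then $[F(X)-EF(X)]_r\le C_r[\nabla F(X)]_r$ (the Gaussian Poincaré inequality; see Pisier, 1986).

We apply (c) to functions that are smooth where the Gaussian matrices have full rank. Almost every line parallel to a coordinate axis avoids the exceptional set, so integrability of the ordinary gradient ensures weak differentiability.

**Lemma 3.1** (1) *If $n\ge\max(2p,48)$, every entry of $B$ satisfies $[B_{ab}]_8\le Cn^{-1/2}$.*

(2) *If $n_i\ge2p_i+7$ for all $i$, then for both values of $\gamma$ the function in Theorem 2.1 satisfies*

$$\varepsilon(\Lambda)\le C\sigma\log(1+\sigma[1/V]_{22}).$$

**Proof.** For a fixed symmetric matrix $A$, the gradient of $\operatorname{tr}AW^{-1}$ with respect to $X$ is $-2W^{-1}AW^{-1}X$, and

$$\|2W^{-1}AW^{-1}X\|\le2(\omega/n)^{3/2}\|A\|.\tag{3.3}$$

Under the assumption of (1), we have $[\omega]_{12}\le C$ and $EB=0$. Thus (1) follows from (c).

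For (2), consider first one component. By orthogonal invariance we may take $\Lambda$ diagonal. Write $S=\Lambda^{-1/2}W\Lambda^{-1/2}$ and $\theta=\operatorname{tr}\Lambda^2$. For $\gamma=0$, formula (2.1) becomes

$$4z=\operatorname{tr}(B\Lambda)^2-\nu\{(\operatorname{tr}\Lambda W^{-1})^2+\operatorname{tr}(\Lambda W^{-1})^2\}.$$

The expression in braces is at most $(p+1)\theta\omega^2/n^2$, and $\|B\|_{op}\le1+\omega$. Hence $|z|\le C\theta(1+\omega)^2$. The same bounds show that changing $\gamma$ to $1/2$ changes $z$ by at most $C\theta(1+\omega)^2/n$. We claim that, for both values of $\gamma$,

$$[z]_{11/5}\le C\theta/n.\tag{3.4}$$

Since $n-p+1\ge9$, fact (b) gives $[\omega]_{22/5}\le C$. By the preceding bounds, it suffices to treat $\gamma=0$ and $n\ge48$.

In that case the derivative of $4z$ with respect to $W^{-1}$ is

$$A=2\nu\{\Lambda B\Lambda-(\operatorname{tr}\Lambda W^{-1})\Lambda-\Lambda W^{-1}\Lambda\}.$$

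By Minkowski's inequality and (1),

$$[\Lambda B\Lambda]_8^2\le\sum_{a,b}\lambda_a^2\lambda_b^2[B_{ab}]_8^2\le C\theta^2/n.$$

The other two terms in braces have total norm at most $(\sqrt p+1)\theta\omega/n$. Thus $[A]_8\le C\theta\sqrt n$. By (3.3) and Hölder's inequality, $[\nabla_Xz]_4\le C\theta/n$. Since $Ez=0$, fact (c) proves (3.4).

For general $k$, $z_\Lambda$ is a sum of independent centered variables satisfying (3.4). The Marcinkiewicz–Zygmund and Minkowski inequalities give $[z_\Lambda]_{11/5}\le C\sigma$. The function $x\mapsto\log^2(1+\sqrt x)$ is concave, so the Cauchy–Schwarz and Jensen inequalities give

$$E_\Lambda[z_\Lambda^+\log(1+z_\Lambda^+/V)]\le[z_\Lambda]_2\log(1+[z_\Lambda/V]_2).$$

Finally, $[z_\Lambda/V]_2\le[z_\Lambda]_{11/5}[1/V]_{22}$, and $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$. ■

**Proof of Theorem 3.1.** Write $S_i=\Sigma_i^{1/2}W_i\Sigma_i^{1/2}$, so that $l_{ia}\le\|W_i\|_{op}/\lambda_{ia}$. Let $\eta_i$ be the $i$-th summand of $\eta$, and put $Y_i=\|W_i\|_{op}^2/n_i^2$. By (3.2), $64V\ge\sum_i\eta_i/Y_i$. Jensen's inequality then gives

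$$\frac1V\le\frac{64}\eta\sum_i\frac{\eta_i}\eta Y_i .$$

Hence $[1/V]_{22}\le C/\eta$ by (a). Theorem 2.1, Proposition 3.1 and Lemma 3.1 now give the first inequality in (3.1). For fixed orders and sample sizes, $\sigma\log(1+\sigma/\eta)$ is at least a positive multiple of $\|\Lambda\|^2$. Remark 2.1 therefore gives strict dominance after an increase of $C$.

By telescoping the $j$-th powers of the partial sums of the $\lambda_{ia}^2$, we get

$$(\operatorname{tr}\Lambda_i^2)^j\le j\sum_a\lambda_{ia}^2\Bigl(\sum_{b\le a}\lambda_{ib}^2\Bigr)^{j-1}\le j\|\Lambda\|_{op}^{2j-2}\sum_aa^2\lambda_{ia}^2,\qquad j=2,3.\tag{3.5}$$

The case $j=2$ yields $\sigma\log(1+\sigma/\eta)\le\sigma^2/\eta\le2\|\Lambda\|_{op}^2$. ■

## 4 Exact order of the price of dominance

### 4.1 Matching bounds and a threshold

In this section $p_i=p$ and $n_i=n$ for all $i$. The proofs are given in Subsection 4.2.

**Theorem 4.1** *For all $k\ge1$, $p\ge1$ and $n\ge2p+7$,*

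$$c\,\kappa(k,p,n)\le\mathcal P(k,p,n)\le\mathcal P_{SH}(k,p,n)\le C\kappa(k,p,n),$$

*where $\kappa$ is given by* (1.4).

Thus no method of constructing dominating estimators can lower the price attained by the superharmonic condition by more than an absolute factor.

Put $\bar R=\sup_\Lambda R(\delta^{UB},\Lambda)/\|\Lambda\|_{op}^2$. By (1.1), $\bar R$ is of order $kp^2/n$ when $n\ge2p+7$.

**Corollary 4.1** *Along any sequence of triples with $n\ge2p+7$, we have $\mathcal P/\bar R\to0$ if and only if $kp^2/(\log n)^2\to\infty$. The same holds for $\mathcal P_{SH}$.*

**Remark 4.1** For fixed $k$ and $p$, the price remains a positive fraction of $\bar R$ as $n\to\infty$. Its smallness is therefore an effect of dimension, although only slightly more than $(\log n)^2$ parameters are needed. ■

### 4.2 Proofs

Put $N=n/\sqrt k$. Using $\log(1+x^2)\le x$, one checks in each case of (1.4) that

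$$\kappa\le\min\{1,\ N^{-1/2},\ (p/N)\log(1+n)\}.\tag{4.1}$$

For the lower bound we add a second prior to enforce the risk constraint, as in Hodges and Lehmann (1952). Let $\pi$ be a finite measure on a bounded set of parameters, and put $m_\pi=\int\varphi_\Lambda\,d\pi$. Its Bayes estimator is $\delta^\pi=\delta^{UB}-2\nabla\log m_\pi$, whose integrated gain is

$$\Gamma(\pi):=\int\{R(\delta^{UB},\Lambda)-R(\delta^\pi,\Lambda)\}\,d\pi=4\int\frac{\|\nabla m_\pi\|^2}{m_\pi}.\tag{4.2}$$

Define

$$\mathcal Q(k,p,n)=\sup\{\Gamma(\pi)-\Gamma(\pi+\pi')\},$$

where $\pi$ ranges over probability measures and $\pi'$ over finite measures, both on $\{\|\Lambda\|_{op}\le1\}$.

**Lemma 4.1** *For integers $1\le k'\le k$ and $1\le q\le p$,*

$$\mathcal P(k,p,n)\ge\mathcal Q(k',q,n-p+q).$$

**Proof.** Let $\pi$ and $\pi'$ be finite measures on bounded sets, and suppose that $\tilde\delta$ satisfies (1.3) with $\delta=\delta^\pi$. The gain of $\tilde\delta$ over $\delta^{UB}$ is everywhere nonnegative. Its integral under $\pi$ is therefore at most its integral under $\pi+\pi'$, which is at most $\Gamma(\pi+\pi')$. Hence

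$$t\int\|\Lambda\|_{op}^2\,d\pi\ge\Gamma(\pi)-\Gamma(\pi+\pi').\tag{4.3}$$

We now embed the smaller model. Given its parameter $\Lambda'$ with $\|\Lambda'\|_{op}\le1$, and given $\alpha>0$, put $\Lambda_i^\alpha=\alpha I_p$ for $i>k'$, and

$$\Lambda_i^\alpha=(I_q,-\alpha U_i)^t\Lambda_i'(I_q,-\alpha U_i)+\operatorname{diag}(0,\alpha^4I_{p-q})\qquad(i\le k').$$

Here the $U_i$ are independent $q\times(p-q)$ matrices with independent uniform entries on $[0,1]$. This construction maps each measure $\pi$ of the smaller model linearly to a measure $\pi^\alpha$ of the same mass. As $\alpha\to0$, $\Lambda^\alpha$ converges uniformly to $\Lambda'$ padded with zeros. By (4.3), it suffices to show that $\Gamma(\pi^\alpha)\to\Gamma(\pi)$, and for this we may assume that $\pi$ has mass one.

The integrated risks of the unbiased estimators converge by (1.1), since $n-p$ is the same in both models. For $i\le k'$, partition $S_i$ and omit the index $i$. The standard Wishart decomposition shows that observing $S$ is equivalent to observing

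$$S_{11\cdot2},\qquad W'=\alpha^4S_{22},\qquad\alpha^{-1}S_{12}S_{22}^{-1}=U+\alpha(\Lambda')^{-1/2}Z(W')^{-1/2}.$$

Given $\Lambda'$, the matrices $S_{11\cdot2}$, $W'$, $U$ and $Z$ are independent. Moreover, $S_{11\cdot2}\sim\mathcal W_q((\Lambda')^{-1},n-p+q)$, $W'\sim\mathcal W_{p-q}(I,n)$, and $Z$ is standard Gaussian.

Translation is continuous in $L^1$. Hence the joint law of $\Lambda'$ and these observations converges in total variation to the law in which the third observation is $U$. In that limit only the matrices $S_{11\cdot2}$ carry information on $\Lambda'$, and the components $i>k'$ carry none. The minimum mean squared error for a bounded quantity is continuous in total variation and under uniform perturbations of that quantity. Thus the Bayes risks converge as well. ■

We next introduce a diffuse prior $\pi_0$ on $\{\|\Lambda\|_{op}\le1\}$. Under $\pi_0$,

$$\Sigma_i=I+A_i/\mu,\qquad\mu=9p,$$

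where the $A_i\sim\mathcal W_p(I,\mu)$ are independent. Let $m_0$ be the marginal density, and put

$$\psi=\nabla\log m_0,\qquad\iota=\log\{\varphi_\Lambda(S)/m_0(S)\}.$$

**Lemma 4.2** *Let $n\ge\max(2p,48)$. Under the joint law of $(\Lambda,S)$ with $\Lambda\sim\pi_0$,*

$$E\|\psi(S)\|^2\le Ckp^3/n^2,\qquad\operatorname{Var}\iota\le Ckp^2.$$

**Proof.** Both quantities are additive over the components, so let $k=1$. Write $W=XX^t$ and $A=YY^t$, with $X$ and $Y$ independent standard Gaussian matrices. The matrices $S=\Sigma^{1/2}W\Sigma^{1/2}$ and $S'=W^{1/2}\Sigma W^{1/2}$ have the same eigenvalues, and both have orthogonally invariant laws. Hence both have density $m_0$, and $m_0(S)=m_0(S')$.

The density of $\Sigma$, extended by zero, is continuously differentiable. Its logarithmic gradient is

$$\Xi=\frac\mu2\{(\mu-p-1)A^{-1}-I\},$$

and $[\Xi]_4\le Cp^{3/2}$ by (b). Given $W$, the matrix $S'$ is a linear image of $\Sigma$. Differentiating its conditional density and averaging over $W$ gives

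$$\psi(S')=E[W^{-1/2}\Xi W^{-1/2}\mid S'].$$

Therefore $[\psi]_4\le Cp^{3/2}/n$, which proves the first bound.

Up to an additive constant,

$$\iota=\frac\nu2\log|W|-\frac12\operatorname{tr}W-\frac{p+1}2\log|\Sigma|-\log m_0(S).$$

Its gradients are

$$\nabla_X\iota=BX-2\Sigma^{1/2}\psi(S)\Sigma^{1/2}X,\qquad\nabla_Y\iota=-\frac{p+1}\mu\Sigma^{-1}Y-\frac2\mu W^{1/2}\psi(S')W^{1/2}Y.$$

We have $E\|BX\|^2=E\operatorname{tr}(\nu^2W^{-1}-2\nu I+W)=p(p+1)$. By (a) and Hölder's inequality, the expected squared norms of the other three terms are at most $Cn[\psi]_4^2$, $Cp^2$ and $C(n^2/p)[\psi]_4^2$, respectively. Each is at most $Cp^2$, and (c) proves the second bound. ■

The next argument borrows random coding from Shannon (1948). The number of atoms is chosen within the fluctuation range of the information density $\iota$, which is the range that governs second-order coding theorems (Polyanskiy, Poor and Verdú, 2010).

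**Lemma 4.3** *There is an absolute constant $x_0\ge48$ such that, if $x=n/(p^2\sqrt k)\ge x_0$, then*

$$\mathcal Q(k,p,n)\ge c\,\frac{p\sqrt k}n\min\{p\sqrt k,\ \log x\}.$$

**Proof.** Put $s^2=kp^2/n$, and consider the joint law of Lemma 4.2. Define

$$L=\|\delta^{UB}-\Lambda\|^2,\qquad\xi=\nabla_S\iota=\tfrac12(\delta^{UB}-\Lambda)-\psi,\qquad\beta(S)=E[\|\xi\|\mid S].$$

Since $E\operatorname{tr}\Lambda_i\ge p^2/E\operatorname{tr}\Sigma_i=p/2$, formula (1.1) gives $EL\ge s^2/4$. Since $\|\Lambda\|_{op}\le1$, Lemma 3.1 (1) gives $[L]_2\le Cs^2$. By the Paley–Zygmund inequality, $P(L\ge s^2/8)\ge c$.

Lemma 4.2 gives $E\beta\le Cs$ and $P(\|\psi\|>s/20)\le Cp/n\le C/x$. By the Markov and Chebyshev inequalities, there are therefore absolute constants $c_1>0$ and $C_1\ge1$ such that, for all sufficiently large $x$, the event

$$\mathcal A=\{\|\xi\|\ge s/8,\ \ \beta(S)\le C_1s,\ \ |\iota-E\iota|\le C_1p\sqrt k\}$$

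has probability at least $c_1$.

Put $J=\lfloor\sqrt x\rfloor$ and $K=64C_1J$. For $M=J^j$ with $j\ge1$, let $\mathcal A_M$ be the part of $\mathcal A$ on which $64C_1\le e^\iota/M\le K$. Let $\mathcal A_1$ be the part on which $e^\iota\le K$. At most $2+2C_1p\sqrt k/\log J$ of these events are needed to cover $\mathcal A$. We can thus fix $M$ so that

$$P(\mathcal A_M)\ge c\min\{1,\ \log J/(p\sqrt k)\}.\tag{4.4}$$

Draw $\Lambda^{(1)},\dots,\Lambda^{(M)}$ independently from $\pi_0$. Let $\pi$ be their empirical measure, and put $\rho=m_\pi/m_0$. Expanding the squares in (4.2) gives the identity

$$\Gamma(\pi)-\Gamma(\pi+K\pi_0)=4\int m_\pi\frac K{\rho+K}\|\nabla\log\rho\|^2-4K\int m_0\|\psi\|^2.\tag{4.5}$$

Average this over the atoms. By symmetry, the first integral becomes an expectation in which $(\Lambda^{(1)},S)$ has the joint law above and the remaining atoms are independent of this pair.

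Write $\rho=\rho_1+\rho'$, where $\rho_1=e^\iota/M$ is the contribution of the first atom. Then $\nabla\rho_1=\rho_1\xi$. Given $(\Lambda^{(1)},S)$, the conditional means of $\rho'$ and $\|\nabla\rho'\|$ are at most $1$ and $\beta(S)$, respectively. Hence, with conditional probability at least $1/2$,

$$\rho'\le4\qquad\text{and}\qquad\|\nabla\rho'\|\le4\beta(S).$$

If these inequalities hold on $\mathcal A_M$, then

$$\rho\le2\rho_1\le2K,\qquad\|\nabla\rho\|\ge\rho_1s/16 .$$

For $M>1$ this uses $\rho_1\ge64C_1$, and for $M=1$ it follows from $\rho'\equiv0$. On this event, $K\|\nabla\log\rho\|^2/(\rho+K)\ge(s/32)^2/3$.

By (4.4) and Lemma 4.2, the average of (4.5) is at least

$$cs^2\min\Bigl\{1,\frac{\log J}{p\sqrt k}\Bigr\}-\frac{CJkp^3}{n^2}=\frac{p\sqrt k}n\Bigl[c\min\{p\sqrt k,\log J\}-\frac{CJ}x\Bigr].$$

Some realization of the atoms attains at least this value. Since $J/x\le x^{-1/2}$, the assertion follows when $x_0$ is large enough. ■

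**Proof of Theorem 4.1.** The middle inequality is immediate from the definitions.

For the upper bound we estimate the remainder in (3.1). It is homogeneous of degree two, so let $\|\Lambda\|_{op}=1$. Put $\theta=\{k^{-1}\sum_i(\operatorname{tr}\Lambda_i^2)^2\}^{1/2}\le p$. Then $\sigma=\theta/N$. By (3.5) with $j=3$ and Jensen's inequality, $\eta\ge\theta^3/(3N^2)$. The remainder is thus at most

$$C\frac\theta N\log\Bigl(1+\frac N{\theta^2}\Bigr)\le CN^{-1/2}.$$

If $N\ge p^2$, then moreover

$$\theta\log(1+N/\theta^2)\le p\log(1+N/p^2)+2\theta\log(p/\theta)\le Cp\log(1+N/p^2).$$

Theorem 3.1 also bounds the remainder by $C$. Finally, dominance over $\delta^{UB}$ bounds the excess risk over any estimator by $\bar R\le Ckp^2/n$. Together these estimates give $\mathcal P_{SH}\le C\kappa$.

For the lower bound we use Lemma 4.1 in four cases. Note that $n/2\le n-p+q\le n$ for $1\le q\le p$.

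(i) If $N\ge2x_0p^2$, apply Lemma 4.3 to the original model. It gives $\mathcal P\ge c\kappa$.

(ii) If $2x_0\le N<2x_0p^2$, take $k'=k$ and $q=\lfloor\{N/(2x_0)\}^{1/2}\rfloor$. Lemma 4.3 applies to the smaller model and gives $\mathcal P\ge cq/N\ge cN^{-1/2}$.

(iii) If $N<2x_0\le n$, take $q=1$ and $k'=\lfloor\{n/(2x_0)\}^2\rfloor$. Lemma 4.3 gives $\mathcal P\ge c\sqrt{k'}/n\ge c$.

(iv) If $n<2x_0$, take $k'=q=1$, so that $n'=n-p+1$ satisfies $9\le n'<2x_0$. Let $\pi$ be the unit mass at $1$, and let $\pi'$ have mass $\alpha$ at $1/2$. Then

$$\Gamma(\pi)-\Gamma(\pi+\pi')=\frac\alpha4\Bigl\{\int\frac{\varphi_1\varphi_{1/2}}{\varphi_1+\alpha\varphi_{1/2}}-\frac2{n'-4}\Bigr\}.$$

The integral tends to one as $\alpha\to0$, so $\mathcal Q(1,1,n')>0$. Only finitely many $n'$ occur, and hence $\mathcal P\ge c$.

In the last three cases, (4.1) gives $\mathcal P\ge c\kappa$. ■

**Proof of Corollary 4.1.** By Theorem 4.1, both ratios are of order $n\kappa/(kp^2)$. By (4.1), this is at most $\log(1+n)/(p\sqrt k)$, which proves sufficiency.

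Conversely, suppose that $kp^2\le A(\log n)^2$ along a subsequence, for some fixed $A$. For large $n$, the first case of (1.4) applies and $n/(p^2\sqrt k)\ge\sqrt n$. Thus $n\kappa/(kp^2)\ge\min\{1,1/(2\sqrt A)\}$. The remaining triples are finite in number, and $\kappa$ is positive at each of them. ■

## 5 Further dominance results

### 5.1 Structured parameter spaces

In high dimensions the price can be negligible even in comparison with the risk of estimating diagonal matrices. Dominance is then compatible with any minimax or adaptive guarantee over bounded classes containing such matrices, including its leading constant.

**Corollary 5.1** *Let $p_i=p$ and $n_i=n\ge2p+7$. For every estimator $\delta$ there is a superharmonic estimator $\delta^f$, strictly dominating $\delta^{UB}$, such that*

$$\sup_{\Lambda\in\Theta}R(\delta^f,\Lambda)\le\Bigl[1+CA^2\min\Bigl\{\frac{\sqrt n}{pk^{3/4}},\ \frac{\log n}{\sqrt k}\Bigr\}\Bigr]\sup_{\Lambda\in\Theta}R(\delta,\Lambda)$$

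*simultaneously for all $A\ge1$ and all sets $\Theta\subset\{\|\Lambda\|_{op}\le A\}$ that contain every $k$-tuple of diagonal matrices with diagonal entries in $[1/2,1]$.*

**Proof.** The estimator of Theorem 3.1 has excess risk at most $CA^2\kappa$ on $\Theta$, by the proof of Theorem 4.1. In the diagonal submodel, each of the $kp$ entries has Fisher information at most $2n$. The van Trees inequality (Gill and Levit, 1995), with independent squared-cosine priors on $[1/2,1]$, gives

$$\sup_{\Theta}R(\delta,\Lambda)\ge\frac{kp}{2n+16\pi^2}\ge\frac{ckp}n .$$

The result now follows from (4.1). ■

For $k=1$ and fixed $A$, the factor tends to one whenever $p^2/n\to\infty$. The sets $\Theta$ may be bounded classes of sparse or banded matrices, and the same $\delta^f$ serves all of them.

### 5.2 Dominance over a shrunken multiple

Tsukuma and Kubokawa (2006) also improved on multiples of $S^{-1}$ that already dominate $\delta^{UB}$. Consider $\delta^{(1/2)}$, whose components are $(n_i-p_i-3)S_i^{-1}$. When all $p_i=1$, these are the best constant multiples, the setting studied by Berger (1980). Put $p_*=\sum_ip_i$ and $p_0=\sum_ip_i(p_i+1)/2$.

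**Theorem 5.1** *Assume that $p_*\ge2$ and $n_i\ge2p_i+7$ for all $i$. For every estimator $\delta$ there is $g\in\mathcal G_{1/2}$ such that, for all $\Lambda$, the estimator $\tilde\delta=\delta^{(1/2)}-4g$ satisfies $R(\tilde\delta,\Lambda)<R(\delta^{(1/2)},\Lambda)$ and*

$$R(\tilde\delta,\Lambda)\le R(\delta,\Lambda)+C\sigma\log\Bigl(1+\frac\sigma{p_0^2}\sum_in_i^2\operatorname{tr}\Sigma_i^2\Bigr).$$

*For equal orders $p$ and equal degrees of freedom, the remainder is at most $C\|\Lambda\|_{op}^4\|\Sigma\|_{op}^2/p$, where $\Sigma=(\Sigma_1,\dots,\Sigma_k)$.*

**Proof.** We use the enlargement function of Tsukuma and Kubokawa (2006, Corollary 6.3), namely $f_*=\|S\|^{-b}$ with $b=(p_0+p_*-2)/2\ge p_0/2$. For $\gamma=1/2$,

$$\frac{\operatorname{div}(w\nabla f_*)}{wf_*}=\frac{b(b+2-p_0-p_*)}{\|S\|^2}=-\frac{b^2}{\|S\|^2}.$$

Thus Theorem 2.1 applies with $V=b^2/\|S\|^2$. Since $\|S\|^2\le\sum_i\|W_i\|_{op}^2\operatorname{tr}\Sigma_i^2$, fact (a) gives

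$$[1/V]_{22}\le Cp_0^{-2}\sum_in_i^2\operatorname{tr}\Sigma_i^2 .$$

Lemma 3.1 yields the stated bound. For fixed orders and sample sizes, the remainder is at least a positive multiple of $\|\Lambda\|^2$, so Remark 2.1 gives strict dominance. The last assertion follows from $\log(1+x)\le x$, $\sigma^2\le kp^2\|\Lambda\|_{op}^4/n^2$ and $p_0\ge kp^2/2$. ■

The last bound does not grow with $k$ or $p$. Unlike the bound for the unbiased baseline, it involves the condition number, and we do not claim that it is sharp.
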